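# On Generic Tractability and the Price of Smoothness in Distributionally Favorable Optimization with Fixed-Dimensional Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally Favorable Optimization (DFO) minimizes a best-case cost. For concave piecewise affine costs, Jiang and Xie showed that it is tractable over the $\ell_1$ ball and NP-hard over the other $\ell_p$ balls. We study uncertainty sets of fixed dimension $m\ge2$ with positive curvature and a $C^s$ support function, $s\ge2$. Let $\kappa=(m-1)(1/2-1/s)$. For every such set, an algorithm that accesses the cost through fixed-scenario programs needs $\min\{L\varepsilon^{-\kappa},\varepsilon^{-(m-1)/2}\}$ of them, up to polylogarithmic factors, to reach accuracy $\varepsilon$ on instances of encoding length $L\ge\operatorname{polylog}(1/\varepsilon)$. For almost every such set, in the sense of prevalence, branch and bound attains this bound on all instances simultaneously. In particular, almost every $C^2$ set gives a polynomial-time problem, given a linear optimization oracle for the set. Every $C^s$ set with $s>2$ gives a problem that is NP-hard under nonuniform reductions. The tractable sets are random, and we prove that they cannot be computed in logarithmic space.

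## 1 Introduction

Given a compact convex decision set $\mathcal X\subseteq\mathbb R^n$ and an ambiguity set $\mathcal P$, Distributionally Favorable Optimization (DFO) is the problem

$$v^*=\min_{x\in\mathcal X}\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Q(x,\tilde\xi)].\tag{1}$$

If $\mathcal P$ consists of all distributions on an uncertainty set $\mathcal U\subseteq\mathbb R^m$, it becomes singular DFO (sDFO),

$$v^*=\min_{x\in\mathcal X}\min_{\xi\in\mathcal U}Q(x,\xi).\tag{2}$$

Unless stated otherwise, the cost is concave piecewise affine: $Q(x,\xi)=\min_{k\in[K]}[\xi^\top a_k(x)+b_k(x)]$ with affine $a_k$ and $b_k$. Fixing a scenario $\xi\in\mathbb R^m$ gives the *nominal program*

$$\phi(\xi)=\min_{x\in\mathcal X}Q(x,\xi),\tag{3}$$

which splits into $K$ convex programs.

Jiang and Xie [11] proved that sDFO (2) is tractable over the $\ell_1$ ball, by solving one nominal program per vertex. They also proved that it is NP-hard over the $\ell_p$ ball for $p>1$, and that its objective need not be mixed-integer convex programming representable (MICP-R) for $1<p<\infty$. Approximating a positively curved set within $\varepsilon$ takes on the order of $\varepsilon^{-(m-1)/2}$ vertices. One might therefore expect curvature to rule out tractability.

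We show that this expectation fails for almost every positively curved $C^2$ set of fixed dimension. Hard instances must imitate the boundary of $\mathcal U$ accurately in many places, and a short instance cannot do so for a typical $C^2$ boundary. Additional smoothness makes imitation easier, and we determine the resulting cost up to polylogarithmic factors.

### 1.1 Relevant Literature

Optimistic counterparts of robust problems appear in [1, 18]. The MICP-R notion is due to Lubin, Vielma, and Zadik [13]. Xu, Wei, and Yu [22] recently showed that the compact MICP-R sets are exactly the finite unions of compact convex sets.

For fixed $m$, sDFO (2) is a low-rank concave minimization problem. Particular objectives are NP-hard already in rank one or two [19, 15]. The approximation schemes in [21, 8, 17] take time polynomial in $1/\varepsilon$. Sharper estimates for branch and bound are known under nondegeneracy assumptions on the minimizer [6].

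The closest positive results come from smoothed analysis [20], notably those of Beier and Vöcking [2] and of Kelner and Nikolova [12]. There the instance is fixed before the noise is drawn. Here one set $\mathcal U$ is drawn once, and the guarantee covers all instances, including those designed with full knowledge of $\mathcal U$.

Several ingredients of our proofs are borrowed. The use of exponential noise to exclude near-ties follows Miller, Peng, and Xu [16, Lemma 4.4]. Counting short descriptions is familiar from extension complexity, where regular polygons have small lifts [3] and some other polygons do not [7]. Our lower bound combines the digit encodings of [19, 15] with flow formulations of dynamic programs [14]. The idea that a formulation can absorb a small, efficiently computed perturbation appears in Hrubeš [9].

### 1.2 Contributions

Put $d=m-1$ and $\kappa=d(1/2-1/s)$. Table 1 lists the main results. For almost every $C^s$ set, the exponent of $1/\varepsilon$ on short instances is exactly $\kappa$. It increases with smoothness, from $0$ at $s=2$ toward the enumeration exponent $d/2$.

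**Table 1.** Results for positively curved sets of fixed dimension. Tildes hide powers of $\log(1/\varepsilon)$. Lower bounds assume $L\ge\operatorname{polylog}(1/\varepsilon)$.

| Uncertainty set | Number of nominal programs | Computational status |
|---|---|---|
| Almost every $C^2$ set | $\tilde O(L)$ (Theorem 1) | Polynomial with an oracle for $\mathcal U$ (Corollary 1) |
| Almost every $C^s$ set | $\tilde O(\min\{L\varepsilon^{-\kappa},\varepsilon^{-d/2}\})$ (Theorem 1) | |
| Every $C^s$ set | $\tilde\Omega(\min\{L\varepsilon^{-\kappa},\varepsilon^{-d/2}\})$ (Theorem 2) | Nonuniformly NP-hard if $s>2$ (Theorem 3) |
| Every logspace-computable $C^2$ set | $\tilde\Omega(\varepsilon^{-d/2})$ (Proposition 1) | NP-hard (Proposition 1) |

**Organization.** Section 2 defines the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 transfers the tractability threshold to two ambiguity sets, and Section 6 concludes.

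**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere in $\mathbb R^m$, $e_a$ for a standard basis vector, and $e$ for the all-ones vector. We let $[l]=\{1,\dots,l\}$, which is empty for $l\le0$. Throughout, $0<\varepsilon\le1/2$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. Constants may depend on $m$, $s$, and $\mathcal U$, but never on the instance or on $\varepsilon$.

## 2 Smooth Uncertainty Sets and the Prevalence Notion

### 2.1 Smooth Uncertainty Sets

The support function of $\mathcal U$ is $h(y)=\max_{\xi\in\mathcal U}\xi^\top y$. We identify functions on $\mathbb S$ with their positively homogeneous extensions. For noninteger $s$, the space $C^s$ is the usual Hölder space.

**Definition 1.** For real $s\ge2$, a convex body $\mathcal U$ is a *$C^s$ uncertainty set* if $h\in C^s(\mathbb S)$ and $\nabla^2h(\omega)$ is positive definite on $\omega^\perp$ for every $\omega\in\mathbb S$.

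These support functions form an open subset of the Banach space $C^s(\mathbb S)$. For each of them there are $0<r\le R$ such that $h-2r\|\cdot\|$ and $2R\|\cdot\|-h$ are convex. The gradient inequalities for these two functions give

$$r\|\omega-\omega'\|^2\le h(\omega)-\omega^\top\nabla h(\omega')\le R\|\omega-\omega'\|^2\qquad(\omega,\omega'\in\mathbb S).\tag{4}$$

We use the standard substitute for Lebesgue measure zero in infinite dimensions.

**Definition 2** (Prevalence [5, 10])**.** A Borel subset $\mathcal N$ of a Banach space is *shy* if some compactly supported random element $p$ satisfies $\mathbb P\{h_0+p\in\mathcal N\}=0$ for every $h_0$. A property holds for *almost every* element if it holds outside a shy set.

Complements of shy sets are dense [10]. Statements about almost every $C^s$ uncertainty set refer to its support function in $C^s(\mathbb S)$. For origin-symmetric sets, they refer to the subspace of even functions.

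### 2.2 Instances and Oracles

An instance enters (2) and (3) only through the compact set $\mathcal Y=\{(-a_k(x),b_k(x)):x\in\mathcal X,\ k\in[K]\}$, since

$$v^*=\min_{(y,t)\in\mathcal Y}\{t-h(y)\},\qquad\phi(\xi)=\min_{(y,t)\in\mathcal Y}\{t-\xi^\top y\}.\tag{5}$$

An *encoded family* is any assignment of nonempty compact sets $\mathcal Y$ to some binary strings. The length of the string is denoted by $L$. The main example is the family of *polyhedral instances*: $\mathcal X$ is a rational polytope, $a_k$ and $b_k$ are rational, and matrices are given by their nonzero entries.

**Assumption 1.** Every $(y,t)\in\mathcal Y$ has $\|y\|\le1$ and $|t|\le1$.

This assumption fixes the scale of $\varepsilon$. A polyhedral instance satisfies it after its cost is divided by $2^{\operatorname{poly}(L)}$.

Solving a nominal program with tolerance $\sigma$ returns a decision and its point $(y,t)\in\mathcal Y$, whose value $\hat\phi(\xi)=t-\xi^\top y$ is at most $\phi(\xi)+\sigma$.

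The *oracle for $\mathcal U$* performs approximate linear optimization. Given a rational $c\ne0$ and an integer $j\ge1$, it returns a rational point of $\mathcal U$, with $O(j)$ bits, within $4^{-j}$ of the maximizer $\nabla h(c)$.

## 3 Tractability of sDFO over Almost Every Uncertainty Set

### 3.1 Contacts with a Typical Function

We first show that a function with a short description cannot lie above a typical $C^s$ function and nearly touch it in many places. For $i\ge1$, define

$$\alpha_i=i^{-3}2^{-si},\qquad Z_i=\mathbb Z^m\cap[-2^i,2^i]^m,\qquad B_{iz}=2^{-i}(z+[-1,1]^m)\quad(z\in Z_i).$$

**Lemma 1.** *Let $\Sigma$ be $\mathbb S$ or $[-1,1]^m$. Fix functions $g_\beta:\Sigma\to[-\infty,\infty]$ indexed by binary strings $\beta$. For almost every $h\in C^s(\Sigma)$, there is a constant $C$ such that, for all $\beta$ and $i$ with $g_\beta\ge h-\alpha_i/3$ on $\Sigma$,*

$$\Big|\Big\{z\in Z_i:\inf_{\Sigma\cap B_{iz}}(g_\beta-h)\le\alpha_i/3\Big\}\Big|\le C(|\beta|+i).$$

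*The same holds for almost every even $h$.*

*Proof.* Each infimum is either continuous in $h$ or identically infinite, so the exceptional set is Borel. We prove that it is shy in three steps.

**Step I. The random function.** Fix a smooth $\psi:\mathbb R^m\to[0,1]$ that equals $1$ on $[-1,1]^m$ and vanishes outside $(-2,2)^m$. Take independent exponential variables $\gamma_{iz}$ of mean one, and set

$$p(\omega)=\sum_{i\ge1}\alpha_i\sum_{z\in Z_i}\gamma_{iz}\,\psi(2^i\omega-z).\tag{6}$$

Since $|Z_i|\le5^{mi}$, we have $\sum_{i,z}\mathbb P\{\gamma_{iz}>3mi\}<1/2$. Thus the event $E$ that $\gamma_{iz}\le3mi$ for all $i,z$ has positive probability. Almost surely, only finitely many of these inequalities fail.

At most $4^m$ bumps of one level overlap. When the inequalities hold at level $i$, that level therefore has $C^s$ norm $O(\alpha_i\,i\,2^{si})=O(i^{-2})$. So (6) converges in $C^s$ almost surely.

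On $E$, the function $p$ depends continuously on a point of a compact product of intervals. Its law conditioned on $E$ therefore has compact support. Conditioning on $E$ preserves null events, so it suffices to prove the conclusion almost surely for $h=h_0+p$, with $h_0$ fixed and $p$ unconditioned.

**Step II. One string and one level.** Fix $\beta$, $i$, and a residue class of $Z_i$ modulo $4$. Condition on all coefficients outside this class. For $z$ in the class, its own bump equals $1$ on $B_{iz}$, and the other bumps of the class vanish there. Hence

$$\Delta_z:=\inf_{\Sigma\cap B_{iz}}(g_\beta-h)=c_z-\alpha_i\gamma_{iz}$$

for constants $c_z\in[-\infty,\infty]$. In particular, the $\Delta_z$ are independent. The exponential law and the inequality $\exp(-2/3)>1/2$ give

$$\mathbb P\{\Delta_z<-\alpha_i/3\}\ge\tfrac12\,\mathbb P\{\Delta_z\le\alpha_i/3\}.$$

Let $W_z$ equal $0$ if $\Delta_z<-\alpha_i/3$, equal $2$ if $|\Delta_z|\le\alpha_i/3$, and equal $1$ otherwise. Then $\mathbb E W_z\le1$, so $\mathbb E\prod_zW_z\le1$.

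If $g_\beta\ge h-\alpha_i/3$ and at least $M$ indices of the class have $\Delta_z\le\alpha_i/3$, then $\prod_zW_z\ge2^M$. By Markov's inequality, this has probability at most $2^{-M}$.

**Step III. All strings and levels.** Take $M=2(|\beta|+i)$. The resulting probabilities are summable over all strings, levels, and $4^m$ classes. By the Borel–Cantelli lemma, the claimed bound holds with $C=2\cdot4^m$ for all but finitely many pairs $(\beta,i)$. Each $Z_i$ is finite, so increasing $C$ covers those pairs.

For even functions, use $p(\omega)+p(-\omega)$. Absorb the $3^m$ indices with $\|z\|_\infty\le1$ into $C$. Split each remaining class into $2m$ parts, each contained in a half-space $z_a\ge2$ or $z_a\le-2$. The reflected bumps of a part vanish on its cubes, so Step II applies to each part. ∎

### 3.2 A Branch-and-Bound Algorithm

The algorithm branches on the direction of $y$ in (5). At level $j$, divide the facets of $[-1,1]^m$ into closed $d$-dimensional cubes of side $2^{-j}$, called *cells*. A cell $D$ has center $c_D$ and direction $\omega_D=c_D/\|c_D\|$. Every unit vector in $\operatorname{cone}(D)$ is within $\sqrt m\,2^{-j}$ of $\omega_D$.

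Fix integers $A\ge Rm+1$ and $j_0\ge1$ with $\sqrt m\,2^{-j_0}\le1$. For a cell of level $j\ge j_0$, let $\xi_D\in\mathcal U$ be the oracle's answer to $(c_D,j)$, and put

$$\xi_D^+=\xi_D+2A4^{-j}c_D.$$

Unit vectors $\omega\in\operatorname{cone}(D)$ satisfy $\omega^\top c_D\ge1/2$. With $A'=1+2A\sqrt m$, inequality (4) therefore gives

$$h(y)\le\xi_D^\top y+A4^{-j}\|y\|\le(\xi_D^+)^\top y\qquad(y\in\operatorname{cone}(D)),\tag{7}$$

$$(\xi_D^+)^\top\omega\le h(\omega)-r\|\omega-\omega_D\|^2+A'4^{-j}\qquad(\omega\in\mathbb S).\tag{8}$$

**Algorithm 1.** Let $j_1\ge j_0$ be the least integer with $A4^{-j_1}\le\varepsilon/2$. Let $\sigma$ be the largest power of two with $(j_1+1)\sigma\le\varepsilon/2$. Initially, all cells of level $j_0$ are active. For $j=j_0,\dots,j_1$:

1. For each active cell $D$, solve the nominal programs at $\xi_D$ and $\xi_D^+$ with tolerance $\sigma$.
2. Let $\bar v_j$ be the least value $\hat\phi(\xi_D)$ found so far, and set $\ell_j=\sigma\lfloor\bar v_j/\sigma\rfloor-j\sigma$.
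3. Discard $D$ if $\hat\phi(\xi_D^+)\ge\ell_j$. Otherwise $D$ *survives*, and its $2^d$ children are active at the next level.

Return $\bar v_{j_1}$ and the decision that attained it.

**Theorem 1.** *Fix $m\ge2$, $s\ge2$, and an encoded family satisfying Assumption 1. For almost every $C^s$ uncertainty set, Algorithm 1 solves every instance to every accuracy $\varepsilon$ using*

$$O\Big(\min\big\{(L+J)\,J^{1+3d/s}\,\varepsilon^{-\kappa},\ \varepsilon^{-d/2}\big\}\Big)$$

*nominal programs and oracle calls. The same holds for almost every origin-symmetric $C^s$ uncertainty set.*

*Proof.* We first prove correctness and then count the surviving cells.

**Step I. Correctness.** We claim that at level $j$,

$$t-h(y)\ge\ell_j-A4^{-j}\|y\|\qquad\text{for all }(y,t)\in\mathcal Y.\tag{9}$$

The vector $y$ lies in the cone of a cell $D$ that is either active at level $j$ or was discarded at some level $j'<j$. In the first case, (9) follows from (7) and $\phi(\xi_D)\ge\bar v_j-\sigma\ge\ell_j$. In the second case, (7) gives

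$$t-h(y)\ge\phi(\xi_D^+)\ge\ell_{j'}-\sigma\ge\ell_j.$$

At $j=j_1$, inequality (9) yields $v^*\ge\bar v_{j_1}-\varepsilon$. Every $\xi_D$ belongs to $\mathcal U$, so the returned decision has objective value at most $\bar v_{j_1}$.

**Step II. Surviving cells give contacts.** For an instance $\mathcal Y$ and a dyadic rational $\ell$, define on $\mathbb S$

$$g_{\mathcal Y,\ell}(\omega)=\inf\Big\{\frac{t-\ell}{\|y\|}:(y,t)\in\mathcal Y,\ y\ne0,\ \frac y{\|y\|}=\omega\Big\}.$$

Index these functions by encodings of the pairs $(\mathcal Y,\ell)$. This family does not depend on $h$, so we may assume that $h$ satisfies Lemma 1 for it.

The number $\ell_j$ is a multiple of $\sigma$ of size $O(1)$. Thus $g=g_{\mathcal Y,\ell_j}$ has an index of length $O(L+J)$. By (9), $g\ge h-A4^{-j}$.

If $D$ survives, some $(y,t)\in\mathcal Y$ has $t-(\xi_D^+)^\top y<\ell_j$. Inequality (9) excludes $y=0$. For $\omega=y/\|y\|$, inequality (8) gives

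$$h(\omega)-A4^{-j}\le g(\omega)\le h(\omega)-r\|\omega-\omega_D\|^2+A'4^{-j}.$$

Hence $\omega_D$ is within $O(2^{-j})$ of a point where $g-h\le A'4^{-j}$.

**Step III. Counting.** Let $i$ be the largest positive integer with $\alpha_i/3\ge A'4^{-j}$. It exists except at a bounded number of initial levels, which contain $O(1)$ cells. Since $s\ge2$, we have $i\le j$. Maximality gives $2^{-i}=O((j^34^{-j})^{1/s})$.

As $A\le A'$, Lemma 1 applies to $g$ at level $i$. The points found in Step II therefore lie in $O(L+J)$ cubes $B_{iz}$. Radial projection from the boundary of $[-1,1]^m$ to $\mathbb S$ is bi-Lipschitz, so each such cube accounts for

$$O(2^{(j-i)d})=O(j^{3d/s}4^{\kappa j})$$

surviving cells. Summing over $j\le j_1=O(J)$ and using $4^{j_1}=O(1/\varepsilon)$ proves the first bound. The second bound counts all cells of all levels. ∎

At $s=2$ the exponent $\kappa$ vanishes.

**Corollary 1.** *For almost every $C^2$ uncertainty set of fixed dimension, all polyhedral instances of sDFO (2) can be solved in time polynomial in $L$ and $\log(1/\varepsilon)$, given the oracle for $\mathcal U$. Some of these instances have objectives that are not MICP-R.*

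*Proof.* Each nominal program in Theorem 1 consists of $K$ linear programs of polynomial size.

For the second claim, take $\mathcal X=[0,1]^d$, $K=1$, $a_1(x)=-(x,1)/m$, and $b_1=0$. The objective $-h(x,1)/m$ is strictly concave. Its epigraph thus contains infinitely many points whose pairwise midpoints all lie outside it. No such set is MICP-R [13, Lemma 4.1]. ∎

For a concrete random example, add (6), conditioned on $E$, to the support function of a sufficiently large Euclidean ball. Evaluating this function to $b$ bits involves only $O(b)$ independent random coefficients.

One also obtains tractable nonpolyhedral norms in growing dimension. Let $\|\cdot\|_\circ$ be a planar norm whose unit ball satisfies Theorem 1 with $s=2$. The unit ball of $\sum_{i\in[M]}\|\xi^i\|_\circ$ in $\mathbb R^{2M}$ has support function $\max_ih(y^i)$, so sDFO over it splits into $M$ planar instances.

The same argument applies to general low-rank objectives. The following problem is NP-hard for $m=1$ and $h(y)=y^2$ [19].

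**Corollary 2.** *Fix $m\ge1$. For almost every $h\in C^2([-1,1]^m)$, the function $t-h(y)$ can be minimized over every rational affine image $\mathcal Y\subseteq[-1,1]^{m+1}$ of a rational polytope in time polynomial in $L$ and $\log(1/\varepsilon)$, given an oracle that approximates $h$ and $\nabla h$.*

*Proof.* Subdivide $[-1,1]^m$ dyadically. On each active cube of side $2^{-j}$, replace $h$ by a rational affine function with error at most $A4^{-j}$, for a constant $A$. Solve the resulting linear program with $y$ restricted to the cube. Keep the cubes whose value is within $2A4^{-j}$ of the least one. A cube containing a minimizer is always kept, so $O(J)$ levels suffice.

Round $v^*$ down to a multiple $\ell$ of $4^{-j}$, and put $g(y)=\inf\{t:(y,t)\in\mathcal Y\}-\ell$. Then $g\ge h$, and every kept cube contains a point with $g-h\le(4A+1)4^{-j}$. Apply Lemma 1 with $\Sigma=[-1,1]^m$ to the functions indexed by all pairs $(\mathcal Y,\ell)$; its proof also covers $m=1$. As in Step III, at most $O((L+j)j^{3m/2})$ cubes are kept. ∎

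## 4 Complexity of sDFO over Every Smooth Uncertainty Set

For a $C^s$ uncertainty set, put $f(u)=h(u,1)$ on $[0,1]^d$. The kernel of $\nabla^2h(u,1)$ is spanned by $(u,1)$, so there are constants $0<\mu\le\Lambda$ with

$$\mu I\preceq\nabla^2f\preceq\Lambda I.\tag{10}$$

Our instances have $y=(u,1)$ in (5), and hence objective $t-f(u)$. They also have $t=O(1)$. Enforcing Assumption 1 therefore changes $\varepsilon$ by a constant factor, which we suppress.

### 4.1 Small Polytopes with Many Contacts

Let $q\ge8$ be a power of two and let $T\ge1$. A *word* $w=(w_1,\dots,w_T)$ has digits $w_i\in\{0,\dots,q-2\}^d$, written in binary. It represents the point

$$u(w)=\sum_{i\in[T]}q^{-i}w_i\in[0,1)^d.$$

If $w$ and $w'$ first differ at position $l$, then

$$\|u(w)-u(w')\|\ge q^{-l}-(q-2)\sum_{i>l}q^{-i}\ge q^{-l-1}.\tag{11}$$

The *window* at position $j$ is $I_j=\{j-4,\dots,j\}\cap[T]$.

A *branching program* is an acyclic digraph with a source and two sinks, labeled $0$ and $1$. Each nonsink node tests an input bit and has one outgoing arc for each value. The program outputs the label of the sink that the input reaches.

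**Lemma 2.** *Let $f$ satisfy (10), and let*

$$H(w)=H_0(u(w))+\sum_k c_kF_k(w)$$

*be a finite sum, where $H_0$ is rational affine and the $c_k$ are rational. Suppose that $F_k$ has a branching program with at most $S$ nodes that tests only digits in $[l_k]\cup I_{j_k}$, for integers $l_k\le T$ and $j_k\in[T]$. Suppose also that*

$$4(S+1)\sum_k|c_k|\,q^{2l_k+2}\le\mu.\tag{12}$$

*Then, in time polynomial in $q$, $T$, and the size of these data, one can construct a rational polytope $\mathcal X$ and an affine map $(u,t):\mathcal X\to[0,1]^d\times\mathbb R$ such that:*

*(i) the image contains $(u(w),H(w))$ for every word $w$;*

*(ii) $\min_{\mathcal X}\{t-f(u)\}=\min_w\{H(w)-f(u(w))\}$;*

*(iii) $|t|\le\max_w|H(w)|+\mu d$ on $\mathcal X$.*

*Proof.* We relax each program by flows and absorb the resulting error by strong convexity.

**Step I. The polytope.** For each $j$, introduce a probability vector $\pi_j$ on the assignments of the digits in $I_j$. For $j\ge2$, require $\pi_{j-1}$ and $\pi_j$ to have the same marginal on $I_j\setminus\{j\}$. Sampling the digits successively then gives a random word $\tilde w$ with window laws $\pi_j$. The probability that a given bit has a given value is linear in $\pi$, and so is $u:=\mathbb E\,u(\tilde w)$.

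For each $k$ and each assignment $\tau$ of $I_{j_k}$, introduce a nonnegative flow of value $\pi_{j_k}(\tau)$ from the source to the sinks of the program for $F_k$. This flow must avoid the arcs that contradict $\tau$. On each arc, require the sum of these flows over $\tau$ to be at most the probability that the tested bit has the arc's value.

Let $z_k$ be the total flow into sink $1$, and set $t=H_0(u)+\sum_kc_kz_k$. For any word, its point masses and computation paths are feasible. This proves (i).

**Step II. The error of one program.** Fix a feasible point, an index $k$, and a word $w'$. Let $\lambda$ be the probability that $\tilde w$ differs from $w'$ in $[l_k]$. Let $w'[\tau]$ be $w'$ with its window $I_{j_k}$ overwritten by $\tau$.

Call an arc *bad* if it tests a digit outside $I_{j_k}$ and contradicts $w'$. There are at most $S$ bad arcs, and each carries total flow at most $\lambda$. Decompose the flows into paths. A path of the flow for $\tau$ that has no bad arc is the computation path of $w'[\tau]$. Hence

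$$\Big|z_k-\sum_\tau\pi_{j_k}(\tau)F_k(w'[\tau])\Big|\le S\lambda.$$

If $\tilde w$ agrees with $w'$ in $[l_k]$ and has window $\tau$, then $F_k(\tilde w)=F_k(w'[\tau])$. Therefore $|z_k-\mathbb EF_k(\tilde w)|\le(S+1)\lambda$.

Now average over an independent copy $w'$ of $\tilde w$. With $V=\mathbb E\|u(\tilde w)-u\|^2$, inequality (11) gives

$$|z_k-\mathbb EF_k(\tilde w)|\le(S+1)q^{2l_k+2}\,\mathbb E\|u(\tilde w)-u(w')\|^2=2(S+1)q^{2l_k+2}V.$$

This also holds for $l_k\le0$, since then $\lambda=0$.

**Step III. Strong convexity.** By (12), $|t-\mathbb EH(\tilde w)|\le\mu V/2$. Since $V\le d$, this proves (iii). By (10), $f(u)\le\mathbb Ef(u(\tilde w))-\mu V/2$. Thus

$$t-f(u)\ge\mathbb E[H(\tilde w)-f(u(\tilde w))].$$

Together with (i), this proves (ii). ∎

We will use three standard facts about logarithmic space (see, e.g., [4]). Binary addition, subtraction, and multiplication are computable in logarithmic space. Such functions are closed under composition. Each of their output bits has a polynomial-size branching program, obtained in polynomial time from the configuration graph, also when part of the input is fixed.

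**Lemma 3.** *Let $f$ satisfy (10), put $\eta=q^{-2T-4}$, and let $N\ge T\log_2q$. Suppose that a fixed logarithmic-space machine, with at most $N$ bits of advice, computes on $q^{-T}\mathbb Z^d\cap[0,1]^d$ a function $\hat f$ with values in $(\eta/2)\mathbb Z$ and $|\hat f-f|\le\eta$. Let $\Phi$ be a CNF formula of length at most $N$ in the bits of $w$.*

*There is a constant $c_0$, depending only on the machine and on $d,\mu,\Lambda$, such that for $q\ge N^{c_0}$ the conclusions of Lemma 2 hold for*

$$H(w)=\hat f(u(w))-5\eta\,\Phi(w),$$

*with construction time $q^{O(1)}$.*

*Proof.* Put $u_j=\sum_{i\le j}q^{-i}w_i$. At these points, define the finite-difference gradient $\hat g$ by

$$\hat g_a(u)=q^T[\hat f(u+q^{-T}e_a)-\hat f(u)].$$

The shifted points lie in $[0,1]^d$, and $\|\hat g-\nabla f\|=O(q^{-T})$. Set

$$\Gamma_{jj}=\hat f(u_j)-\hat f(u_{j-1})-q^{-j}\hat g(u_{j-1})^\top w_j,$$

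$$\Gamma_{ij}=q^{-j}[\hat g(u_i)-\hat g(u_{i-1})]^\top w_j\qquad(1\le i<j).$$

Telescoping gives

$$\hat f(u(w))=\hat f(0)+\hat g(0)^\top u(w)+\sum_{1\le i\le j\le T}\Gamma_{ij}.$$

Since $\|u_j-u_{j-1}\|=O(q^{1-j})$, the upper bound in (10) gives $|\Gamma_{ij}|=O(q^{2-i-j})$ for all $i\le j$.

Each $\Gamma_{ij}$ is a dyadic rational with $O(N)$ bits, computable in logarithmic space from $w_1,\dots,w_i,w_j$. Expand its positive and negative parts in binary, omitting the places above the bound on $|\Gamma_{ij}|$. This writes $\Gamma_{ij}$ as a sum of terms $c_kF_k$ with $\sum|c_k|=O(q^{2-i-j})$ and programs of size $N^{O(1)}$.

For these terms, take $j_k=j$ and $l_k=\min\{i,j-5\}$. Then $[i]\cup\{j\}\subseteq[l_k]\cup I_j$ and $2l_k\le i+j-5$. Each $\Gamma_{ij}$ therefore contributes $O(1/q)$ to the sum in (12).

The formula $\Phi$ has a program of size $O(N)$. With $l_k=j_k=T$, it contributes $5/q^2$. The left side of (12) is thus at most $N^{O(1)}/q$, which is at most $\mu$ for a large enough $c_0$. ∎

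### 4.2 The Matching Lower Bound

In the next theorem, the algorithm may know $\mathcal U$ and $\mathcal X$ and may use unlimited computation. It learns about $Q$ only through exact nominal programs at points of $\mathbb R^m$ of its choice. Any minimizer may be returned.

**Theorem 2.** *For every $C^s$ uncertainty set with $s\ge2$, there is a constant $c$ such that the following holds for all sufficiently small $\varepsilon$ and all $L\ge J^c$. A randomized algorithm that estimates $v^*$ within $\varepsilon$, with probability at least $2/3$, on every polyhedral instance of length at most $L$ satisfying Assumption 1 needs at least*

$$J^{-c}\min\{L\varepsilon^{-\kappa},\ \varepsilon^{-d/2}\}$$

*nominal programs in the worst case.*

*Proof.* We build an instance with many near-minimizers and then improve one of them.

**Step I. The base instance.** We construct numbers $\rho,\bar\eta$ with $\varepsilon\le\bar\eta\le\rho^2$, sets $G^\circ\subseteq G\subseteq\rho\mathbb Z^d\cap[0,1]^d$, and an instance such that:

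(a) its optimal value is at least $-\bar\eta$;

(b) for each $u\in G$, the set $\mathcal Y$ contains a point $((u,1),t_u)$ with $O(J)$ bits and $|t_u-f(u)|\le\bar\eta$;

(c) $u\pm\rho e_a\in G$ for all $u\in G^\circ$ and $a\in[d]$;

(d) $|G^\circ|\ge J^{-O(1)}\min\{L\varepsilon^{-\kappa},\varepsilon^{-d/2}\}$.

Its length will be at most $L$ even after one constant piece with $O(J)$ bits is added.

Suppose first that $s=2$. Choose a power of two $\rho$ with $\varepsilon\le\rho^2<4\varepsilon$, and put $\bar\eta=\rho^2$. Let $G^\circ$ consist of $\min\{\lfloor L/J^2\rfloor,(\rho^{-1}-1)^d\}$ interior grid points, and obtain $G$ by adding their neighbors. One constant piece for each point of $G$ gives (a)–(d).

Now let $s>2$. On a cube of side $\delta$, the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ has error at most $C_1\delta^s$, for a constant $C_1\ge1$. Choose the parameters in this order:

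- $\delta$ is the largest power of two with $C_1\delta^s\le\varepsilon/4$;
- $N$ is a sufficiently large constant multiple of $J$;
- $q$ is a power of two in $[N^{c_0},2N^{c_0})$, with $c_0\ge2$;
- $T$ is the largest integer with $\bar\eta:=\delta^2q^{-2T-4}\ge\varepsilon$.

For small $\varepsilon$, we have $T\ge1$, $T\log_2q\le J$, and $q\ge6dT$. Maximality of $T$ gives $q^{2T+6}>\delta^2/\varepsilon$, so $q^{dT}\ge J^{-O(1)}\varepsilon^{-\kappa}$. Put $\rho=\delta q^{-T}$.

Partition $[0,1]^d$ into $\delta^{-d}$ patches $u^0+[0,\delta]^d$. For each patch, the function $u\mapsto\delta^{-2}f(u^0+\delta u)$ satisfies (10), and its Taylor error is at most $\eta/4$. Round the Taylor coefficients to $O(J)$ bits with a further error of at most $\eta/4$, and round the values to the nearest multiple of $\eta/2$. The degree is fixed, so one logarithmic-space machine computes the result, with the coefficients as advice.

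Apply Lemma 3 with $\Phi\equiv0$ and undo the scaling. This gives a polytope of encoding length $J^{O(1)}$ on which $t-f(u)\ge-\bar\eta$ and $t=O(1)$. It supplies (b) at all points $u^0+\delta u(w)$.

Take $P=\min\{\lfloor L/J^{c_1}\rfloor,\delta^{-d}\}$ patches, for a sufficiently large constant $c_1$. Let $\mathcal X$ be the product of their polytopes, with one piece of $Q$ for each factor. Let $G$ consist of their points $u^0+\delta u(w)$. Let $G^\circ$ consist of those for which every coordinate of $w_T$ lies in $\{1,\dots,q-3\}$. Then (c) holds, and

$$|G^\circ|\ge P(q-3)^{dT}\ge Pq^{dT}/2.$$

Since $\delta^{-d}=\Theta(\varepsilon^{-d/s})$ and $\kappa+d/s=d/2$, this proves (d).

**Step II. A hidden piece.** For $u\in G^\circ$, form a new instance by adding the constant piece $((u,1),t_u-5\bar\eta)$. Its optimal value is at most $-4\bar\eta$. By (a), an $\varepsilon$-accurate estimate distinguishes it from the base instance.

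Say that a query $\xi=(\xi',\xi_m)$ *detects* $u$ if the nominal value of the new piece is at most the nominal optimum of the base instance. Otherwise, the answer for the base instance remains valid. If $\xi$ detects $u$, comparison with the neighbors in (c) gives

$$\pm\rho\,\xi'_a\le f(u\pm\rho e_a)-f(u)+7\bar\eta\le\pm\rho\,\partial_af(u)+(\Lambda/2+7)\rho^2.$$

Thus $\|\xi'-\nabla f(u)\|=O(\rho)$. By (10), $\|\nabla f(u)-\nabla f(u')\|\ge\mu\|u-u'\|$. A query therefore detects at most a constant number $C_2$ of grid points.

**Step III. Averaging.** Run an algorithm that makes at most $M$ queries on the base instance. Some $u\in G^\circ$ is detected with probability at most $C_2M/|G^\circ|$. Unless $u$ is detected, the run is identical on the instance modified at $u$. Correctness on both instances forces $C_2M/|G^\circ|\ge1/3$, and (d) completes the proof. ∎

### 4.3 NP-hardness

The construction also gives hardness when the instance is explicit.

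**Theorem 3.** *Let $\mathcal U$ be a $C^s$ uncertainty set with $s>2$. Satisfiability of a CNF formula with $\nu$ variables and length $N_0\ge\nu$ reduces to estimating $v^*$ within $\varepsilon$ for one polyhedral instance with $K=1$, where*

$$\varepsilon^{-\kappa}\le2^{\nu+o(\nu)}N_0^{O(1)}.$$

*The reduction takes polynomial time given $O(N_0)$ bits of the Taylor coefficients of $f$ at $0$. In particular, sDFO over $\mathcal U$, with $\varepsilon$ given in binary, is NP-hard under nonuniform reductions.*

*Proof.* Let $N$ be a sufficiently large constant multiple of $N_0$, and let $q\in[N^{c_0},2N^{c_0})$ be a power of two. Put

$$T=\Big\lceil\frac{\nu}{d(\log_2q-1)}\Big\rceil.$$

Assign the variables of the formula $\Phi$ to distinct bits of $w$, avoiding the leading bit of each digit coordinate. Every truth assignment then occurs in some word.

Let $\delta$ be the largest power of two with $C_1\delta^{s-2}\le\eta/4$, and set $\varepsilon=\delta^2\eta$. As in the previous proof, Lemma 3 applies to $\delta^{-2}f(\delta u)$, now with the formula $\Phi$. The advice has $O(T\log q)=O(\nu+\log N)$ bits.

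After undoing the scaling, Lemma 2(ii) gives $v^*\le-4\varepsilon$ if $\Phi$ is satisfiable and $v^*\ge-\varepsilon$ otherwise. Finally, $\varepsilon=\Theta(\eta^{s/(s-2)})$, so

$$\varepsilon^{-\kappa}=\Theta(q^{d(T+2)})\le2^{\nu+o(\nu)}N_0^{O(1)}.\qquad∎$$

Thus a running time of $\operatorname{poly}(L)\,\varepsilon^{-\kappa'}$ with $0<\kappa'<\kappa$ would decide satisfiability in time $2^{(\kappa'/\kappa+o(1))\nu}N_0^{O(1)}$, using this advice and the same access to $\mathcal U$.

Both lower bounds use $f$ only on one cube. Working on $[1,2]^d$ extends them, for every $s$, to the $\ell_p$ balls with $1<p<\infty$.

Next we show that the sets in Theorem 1 cannot be too explicit. Call $\mathcal U$ *logspace-computable* if $f(u)$ can be approximated within $2^{-b}$ in logarithmic space, given a dyadic point $u\in[0,1]^d$ and $b$ in unary.

**Proposition 1.** *For a logspace-computable $C^2$ uncertainty set, the conclusions of Theorems 2 and 3 hold with $\kappa$ replaced by $d/2$, and the reduction needs no advice. Hence no such set satisfies the bound of Theorem 1 on polyhedral instances.*

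*Proof.* Repeat the constructions for $s>2$ with the single patch $\delta=1$, using the given machine in place of the Taylor polynomial. In Theorem 2, this gives $q^{dT}\ge J^{-O(1)}\varepsilon^{-d/2}$. In Theorem 3, it gives $\varepsilon^{-d/2}=q^{d(T+2)}$. The last claim follows by taking $L=J^{O(1)}$, since $\kappa<d/2$. ∎

Finally, generic tractability does not extend to the convex piecewise affine costs of [11]. The following is a simple variant of the reductions in [19, 15].

**Proposition 2.** *For every compact convex $\mathcal U$ with at least two points, sDFO (2) is NP-hard when $Q$ is the maximum of two functions $\xi^\top a_k(x)+b_k(x)$.*

*Proof.* Apply Lemma 3 with $d=1$ and $\hat f(u)=f(u)=u^2$, encoding $\Phi$ as in Theorem 3. The minimum of $t-u^2$ is $-5\eta$ if $\Phi$ is satisfiable and $0$ otherwise. Choose a rational affine function $\lambda$ with $\lambda(\mathcal U)\supseteq[0,1]$, and put

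$$Q=\max\{t+5\eta-\lambda(\xi)u,\ \lambda(\xi)-u\}.$$

If $\Phi$ is satisfiable, choosing $\lambda(\xi)=u$ gives $v^*\le0$. Otherwise, the first piece plus $u$ times the second is at least $5\eta$. Since $0\le u\le1$, we get $v^*\ge5\eta/2$. ∎

## 5 DFO with Smooth Ambiguity Sets

We now consider the two kinds of ambiguity sets studied in [11]. In this section $\mathcal X$ is a rational polytope, and all data other than $\mathcal U$ are rational. *Tractable* means solvable in time polynomial in $L$ and $\log(1/\varepsilon)$ with the oracle for $\mathcal U$. Hardness refers to nonuniform reductions.

### 5.1 Type-∞ Wasserstein Ambiguity Sets

Let $\mathcal U$ be origin-symmetric. Let $\mathcal P$ be the type-$\infty$ Wasserstein ball of radius $\theta$ around an empirical distribution on $\mathbb R^m$, for the norm with unit ball $\mathcal U$.

**Corollary 3.** *For fixed $m\ge2$ and costs $Q(x,\xi)=\xi^\top a(x)+b(x)$, DFO (1) is tractable for almost every origin-symmetric $C^2$ uncertainty set. It is NP-hard for every origin-symmetric $C^s$ uncertainty set with $s>2$.*

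*Proof.* Each sample may move within its own translate of $\theta\,\mathcal U$. With sample mean $\bar\zeta$, the objective is therefore

$$\bar\zeta^\top a(x)+b(x)-h(-\theta a(x)).$$

Theorem 1 gives tractability. One sample at the origin with $\theta=1$ recovers the instances of Theorem 3. ∎

### 5.2 Ambiguity Sets with Finite Support

Consider $m+1$ scenarios with convex piecewise affine costs $Q_1(x),\dots,Q_{m+1}(x)$. Fix $p^0\in\mathbb Q^{m+1}$ and $M\in\mathbb Q^{(m+1)\times m}$ of rank $m$, with $e^\top p^0=1$ and $e^\top M=0$. Let $\mathcal P=p^0+M\mathcal U$, and consider the sets $\mathcal U$ for which $\mathcal P$ lies in the relative interior of the probability simplex.

**Corollary 4.** *For fixed $m\ge2$, DFO (1) is tractable for almost every such $C^2$ uncertainty set. It is NP-hard for every such $C^s$ uncertainty set with $s>2$.*

*Proof.* With $\mathbf Q=(Q_1,\dots,Q_{m+1})$, the problem has the form (5) for

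$$\mathcal Y=\{(-M^\top\mathbf Q(x),\ (p^0)^\top\mathbf Q(x)):x\in\mathcal X\}.$$

After scaling, these sets form an encoded family that satisfies Assumption 1 and does not depend on $\mathcal U$. All queries of Algorithm 1 lie within $O(4^{-j_0})$ of $\mathcal U$. For a large enough constant $j_0$, they have $p^0+M\xi\ge0$, so each nominal program is a linear program. Theorem 1 gives tractability.

The matrix $[\,p^0\ M\,]$ is invertible. Every instance of Theorem 3 therefore arises from affine costs $Q_i$. ∎

## 6 Conclusion

For almost every positively curved $C^s$ uncertainty set of fixed dimension, we determined the number of nominal programs needed for sDFO with concave piecewise affine costs, up to polylogarithmic factors. The lower bound holds for every such set. At $s=2$ the problem is generically tractable with an oracle for the set, although its objective need not be MICP-R.

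The constants in the upper bound depend on the set, and we make no claim about practical running times. It remains open whether a set whose support function is computable in polynomial time can satisfy the bound of Theorem 1. By Proposition 1, such an example would separate polynomial time from logarithmic space.
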